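# An Exact Gain-Mismatch Threshold for Delay-Corrected Prescribed Performance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The delay-corrected prescribed performance controller of Berger, Bikas, Hachmeister and Rovithakis uses a constant estimate $S$ of the input matrix $G$. We determine how inaccurate this estimate may be. The threshold is set by a number $\varrho$ which, for constant $G$, is within a factor $\sqrt2$ of the numerical radius of the normalized mismatch.

Consider strict-feedback systems with bounded unmatched nonlinearities, linearly growing matched nonlinearities and internal dynamics of finite gain. If $\varrho<1$, all signals are bounded for small and slowly varying delays, and the admissible delay does not depend on the funnel, the reference or the disturbance size. If $\varrho\ge1$, then at no positive constant delay does the input obey a bound linear in the disturbance, even for integrator chains. If $\varrho>1$, there are at least two inputs, and some $S-G$ is invertible, then a bounded disturbance makes the input unbounded while all states stay bounded. This can occur in linear time-invariant minimum phase loops. We also treat linear plants at arbitrary constant delay, and show that reshaping the funnel replaces $\varrho$ by a joint spectral radius.

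## I. Introduction

Funnel control [2], [3] and prescribed performance control (PPC) [4] confine the tracking error of an uncertain system to a chosen envelope, using a gain that becomes infinite at its boundary. Without delays, it suffices to know that the input matrix is positive definite. With delays, the reaction to a large error arrives late, and the design has to be changed.

Several changes have been studied. The bang-bang funnel controller [5] admits delays under feasibility conditions. In [7] the envelope is widened so that the gain stays bounded, which gives a sufficient delay bound for a first-order robot model. The schemes in [6], [1] keep the unbounded gain and add to the error a correction computed from past inputs. The controller of [1] has arbitrary relative degree, and its delay condition involves neither the envelope nor the reference. It needs a matrix $S$ for which $\|G-S\|$ is less than half the definiteness constant of $S$. The authors of [1] name the relaxation of this requirement as future work.

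We ask which mismatch between $S$ and $G$ this controller really tolerates. Earlier work suggests two answers. One is the norm condition $\|\mathrm{Id}-GS^{-1}\|<1$, of the kind used in time-delay control [8]. The other is that the spectral radius of this matrix be less than one. That is the condition from the theory of neutral equations [9], and it is what the usual minimum phase reasoning of funnel control predicts.

Neither is the threshold. Near its boundary, a multivariable funnel responds only to the normal component of a short pulse. The response returns one delay later, multiplied by $S-G$, and in the meantime a bounded disturbance can move the error to another boundary point. The growth rate $\varrho$ of this process turns out to decide the question. We prove sufficiency of $\varrho<1$ for small delays (Theorem 1), converses for $\varrho\geq1$ (Theorem 2), a criterion for linear plants at any constant delay (Theorem 3), and a remedy (Theorem 4).

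An unbounded funnel input appears in [10, Example 19], where the state is unbounded as well. We know of no earlier example with bounded states in a minimum phase loop.

*Notation.* $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ is the unit sphere of $\mathbb R^m$, $\hat z=z/\|z\|$, and $r_+=\max\{r,0\}$. We write $\operatorname{spr}$ for the spectral radius and $\operatorname{jsr}$ for the joint spectral radius [11]. The numerical radius is $w(M)=\max\{|\zeta^*M\zeta|:\zeta\in\mathbb C^m,\ \|\zeta\|=1\}$.

## II. Problem statement

*System class.* Consider
$$
\begin{aligned}
\dot x_j&=f_j(t,x_1,\dots,x_j)+x_{j+1},\qquad j=1,\dots,n-1,\\
\dot x_n&=f_n(t,x,\eta)+G(t,x,\eta)\,u(t-\tau(t)),\\
\dot\eta&=h(t,x,\eta),\qquad y=x_1,
\end{aligned}\tag{1}
$$
where $x_j,u\in\mathbb R^m$. The nonlinearities are locally bounded, measurable in $t$ and locally Lipschitz in the state. The setting of [1], with measurement delay $\tau_s$ and input delay $\tau_u$, takes this form with $\tau=\tau_s+\tau_u$ once the controller's clock is advanced by $\tau_s$.

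**Assumption 1.** The functions $f_1,\dots,f_{n-1}$ are bounded, and
$$\|f_n(t,x,\eta)\|\le L(\|x\|+\|\eta\|)+D .$$
The internal dynamics satisfy $\|\eta(t)\|\le c_\eta+\bar\gamma\sup_{[0,t]}\|x\|$, where $c_\eta$ depends only on $\eta(0)$. The values of $G$ lie in a compact set $\mathcal G$.

**Assumption 2.** The delay is known and continuously differentiable, with $0\le\tau\le\bar\tau$ and $\dot\tau\le\bar\tau'$ for some $\bar\tau'\in[0,1)$.

**Remark 1.** Theorem 1 of [1] is stated without a growth restriction on $f_1,\dots,f_{n-1}$, but some restriction is needed. Take $n=2$, $m=1$, $\tau_s=0$, $f_1=c(1+x_1^2)$, $f_2=0$, $G=S$, a small constant delay and zero initial data. Until the input arrives, $x_1=\tan(ct)$. So the solution escapes if $c\tau>\pi/2$, whereas the assumptions of [1] do not involve $c$.

*Control objective.* Let the reference $y_d$ and the funnel functions $\psi_{i,j}$ belong to $W^{1,\infty}$, with $\inf\psi_{i,j}>0$. As in [1], the corrected error is to stay in the funnel and all signals are to be bounded. We seek the pairs $(S,\mathcal G)$ for which this holds on a range of delays that is independent of $D$, the reference, the funnels and the initial data.

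## III. Controller design

We recall the controller of [1] in vector form. Choose $\alpha,k_{i,j},k_n>0$, $\delta\in[0,1)$, and a matrix $S$, not necessarily symmetric, with
$$\sigma(\nu):=\nu^\top S\nu\ge s^*>0\qquad(\nu\in\mathbb S).$$
The negative definite case follows by changing the signs of $S$, $G$ and $u$. The correction $I$ solves
$$
\big(\tfrac{d}{dt}+\alpha\big)^nI=S\big(u(t)-u(t-\tau(t))\big),\qquad J:=(I,\dot I,\dots,I^{(n-1)}).\tag{2}
$$
Let $\Psi_j=\operatorname{diag}(\psi_{1,j},\dots,\psi_{m,j})$, with $\Psi_n=\psi\,\mathrm{Id}$, and let $a_0=y_d$. The control law is
$$
\begin{aligned}
z_j&=\Psi_j^{-1}\big(x_j+I^{(j-1)}-a_{j-1}\big),&
a_{i,j}&=-\frac{k_{i,j}z_{i,j}}{1-z_{i,j}^2}\quad(j<n),\\
u&=-N(z_n),\quad N(z)=\lambda(\|z\|)\hat z,&
\lambda(r)&=\frac{k_n\,r\,(r-\delta)_+}{1-r^2}.
\end{aligned}\tag{3}
$$
Initial data consist of $x(0),\eta(0),J(0)$ and a bounded measurable input history, such that $z_j(0)\in(-1,1)^m$ for $j<n$ and $\|z_n(0)\|<1$. The loop starts *at rest* if all of these data vanish.

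Put $\mathcal E=\{S-G:G\in\mathcal G\}$ and $E(t)=S-G(t,x(t),\eta(t))$. Differentiating $z_n$ gives
$$
\psi\dot z_n=Su(t)-E(t)u(t-\tau(t))+v(t),\tag{4}
$$
where
$$
v=f_n-\sum_{j=0}^{n-1}\binom nj\alpha^{n-j}I^{(j)}-\dot a_{n-1}-\dot\psi z_n.\tag{5}
$$

## IV. Main results

For $\nu,\nu'\in\mathbb S$ define
$$K(\nu,\nu')=\max_{E\in\mathcal E}\frac{|\nu^\top E\nu'|}{\nu^\top S\nu}.$$
This is the largest input needed at the boundary point $\nu$ to balance, in the normal direction, the delayed effect in (4) of a unit input along $\nu'$. A *chain* is a sequence $\nu_0,\dots,\nu_p\in\mathbb S$. It is a *cycle* if $p\ge1$ and $\nu_p=\nu_0$. With $K_k=K(\nu_k,\nu_{k-1})$, set
$$
\varrho=\sup_{\text{cycles}}\Big(\prod_{k=1}^pK_k\Big)^{1/p},\qquad
\Gamma=\sup_{\text{chains}}\gamma_p,\tag{6}
$$
where $\gamma_0=1/\sigma(\nu_0)$ and $\gamma_k=K_k\gamma_{k-1}+1/\sigma(\nu_k)$. Thus $\varrho$ is a maximal cycle mean in the sense of max-algebra [12]. Both numbers depend only on $S$ and $\mathcal G$.

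**Proposition 1.** Let $\Theta=\max_{E\in\mathcal E}\|E\|$.

(i) $\Gamma<\infty$ if and only if $\varrho<1$. If $\Theta<s^*$, then $\Gamma\le1/(s^*-\Theta)$.

(ii) $\operatorname{jsr}(S^{-1}\mathcal E)\le\varrho\le\Theta/s^*$.

(iii) Let $\mathcal G=\{G\}$, $H=(S+S^\top)/2$ and $M=H^{-1/2}(S-G)H^{-1/2}$. Then
$$w(M)/\sqrt2\le\varrho\le w(M).$$
Moreover, $\varrho=w(M)$ if $w(M)$ is attained at a real vector, for instance if the entries of $M$ have one sign.

To quantify the delay, let $\phi_0(t)=t^{n-1}e^{-\alpha t}/(n-1)!$. Put $\phi=(\phi_0,\dots,\phi_0^{(n-1)})$ for $t\ge0$ and $\phi=0$ for $t<0$. With $\operatorname{Var}\phi$ the total variation on $\mathbb R$, define
$$
\kappa_\tau=2\|S\|\big(\bar\tau\operatorname{Var}\phi+\bar\tau'\|\phi\|_{L^1}\big),\qquad
C=\big(L(1+\bar\gamma)+(1+\alpha)^n-1\big)\kappa_\tau .
$$
The constant $C$ has the same role as its namesake in [1]. It tends to zero with $(\bar\tau,\bar\tau')$.

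**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose $\varrho<1$ and $\Gamma C<1$. Then (1)–(3) has a solution, and every maximal solution has the following properties.

(i) It is global.

(ii) The signals $x,\eta,J,a_j,u$ are bounded, and
$$\|u\|_\infty\le\frac{\Gamma\,(D+c)}{1-\Gamma C}.\tag{7}$$
Here $c$ depends only on the design, the reference, the initial data, $\mathcal G$, and the bounds in Assumption 1 other than $D$.

(iii) $|y_i(t)-y_{d,i}(t)+I_i(t)|<\psi_{i,1}(t)$ for all $i$ and $t\ge0$.

(iv) If $J(0)$ and the input history vanish, then $\|I\|_\infty\le\kappa_\tau\|u\|_\infty$.

**Remark 2.** By Proposition 1, it suffices that $\Theta+C<s^*$. The condition in [1] has the form $\Theta+(1-\delta)C<\frac{1-\delta}2s^*$.

In particular, no accurate estimate of $G$ is required. Suppose $\nu^\top G\nu\ge g_0>0$ on $\mathbb S$ and $\|G\|\le g_1$ for all $G\in\mathcal G$. Then $S=s^*\mathrm{Id}$ with $s^*>g_1^2/(2g_0)$ gives $\Theta<s^*$. Conversely, cycles of length one show that $\varrho<1$ forces every $G\in\mathcal G$ to be positive definite.

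For the converse we use the integrator chain
$$
y^{(n)}(t)=G(t)u(t-\tau)+d(t),\tag{8}
$$
started at rest with $y_d=0$. The matrix $G(t)\in\mathcal G$ is constant on each interval $[k\tau,(k+1)\tau)$, and $d$ is piecewise continuous. If $\mathcal G$ is a single matrix, the plant is time-invariant. Let $U^*(D)$ be the supremum of $\|u(t)\|$ over all times, all such $G$, and all $d$ with $\|d\|_\infty\le D$.

**Theorem 2.** Apply (2), (3) to (8), with any constant delay $\tau>0$, any constant funnels and any $\alpha,k_{i,j},k_n,\delta$.

(i) $\liminf_{D\to\infty}U^*(D)/D\ge\Gamma$. In particular, $U^*(D)/D\to\infty$ if $\varrho\ge1$.

(ii) Suppose $\varrho>1$, $m\ge2$, and $\mathcal E$ contains an invertible matrix. Then there are $G(\cdot)$ and a bounded $d$ for which the solution is global, $x$ and $J$ are bounded, and $u$ is unbounded.

Hence, for (8), an input bound linear in $D$ holds at all small delays if $\varrho<1$, and at no positive delay otherwise. Since $C=O(\tau)$ here, (7) and Theorem 2(i) also identify $\Gamma$ as the exact large-disturbance peak gain in the limit $\tau\downarrow0$.

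**Remark 3.** The disturbance in Theorem 2(ii) depends on the delay and on the design. Multiplying $d$, the funnels and the gains $k_{i,j},k_n$ by one factor multiplies $x,J,u$ by that factor. So for suitably scaled designs the disturbance is arbitrarily small.

For linear plants the delay need not be small. Let $G$ and $\tau>0$ be constant, let $f_j=0$ for $j<n$, and let
$$
f_n=A_1x+A_2\eta+d(t),\qquad h=A_3x+A_4\eta,\tag{9}
$$
with $A_4$ Hurwitz and $d\in L^\infty$. Define
$$
\begin{aligned}
\mathcal A(s)&=s^n\mathrm{Id}-\big(A_1+A_2(s\,\mathrm{Id}-A_4)^{-1}A_3\big)\,[\mathrm{Id},\,s\,\mathrm{Id},\dots,s^{n-1}\mathrm{Id}]^\top,\\
\Delta(s)&=e^{-s\tau}G+\frac{1-e^{-s\tau}}{(s+\alpha)^n}\,\mathcal A(s)S .
\end{aligned}
$$
The transfer matrix from $u$ to the corrected output $y+I$ is $\mathcal A^{-1}\Delta$. We call the loop *minimum phase* if $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$.

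**Theorem 3.** Apply (2), (3) to the linear plant (9), with $\mathcal G=\{G\}$ and $E=S-G$.

(i) If $\varrho<1$ and the loop is minimum phase, then every maximal solution is global and all signals are bounded.

(ii) If $\det\Delta$ has a zero with positive real part, then some constant $d$ makes $u$ unbounded, starting at rest with $y_d=0$. Such a zero exists whenever $\operatorname{spr}(S^{-1}E)>1$.

(iii) If $\varrho>1$, $E$ is invertible and the funnels are constant, then some bounded $d$ makes $u$ unbounded, again starting at rest with $y_d=0$.

The gap between $\varrho$ and the joint spectral radius can be removed by design. Suppose $\operatorname{jsr}(S^{-1}\mathcal E)<1$. By the Rota–Strang theorem [11], there are a norm $|\cdot|_*$ and $q<1$ such that $|ES^{-1}z|_*\le q|z|_*$ for all $E\in\mathcal E$ and all $z$. Replace the last stage of (3) by
$$
u=-\lambda(|z_n|_*)\,\frac{S^{-1}z_n}{|z_n|_*},\qquad |z_n|_*<1,\tag{10}
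$$
and put
$$\Gamma_*=\frac1{1-q}\,\max_{\|z\|=1}|z|_*\;\max_{|z|_*=1}\|S^{-1}z\|.$$

**Theorem 4.** Suppose $\operatorname{jsr}(S^{-1}\mathcal E)<1$. With the feedback (10), Theorems 1 and 3(i) hold without the hypothesis $\varrho<1$, and with $\Gamma_*$ in place of $\Gamma$.

The proof of Theorem 3(ii) does not use the shape of the funnel. So for constant $G$, no choice of norm can admit $\operatorname{spr}(S^{-1}E)>1$. All proofs are in the Appendix.

## V. Examples

*A minimum phase loop with unbounded input.* Take (8) with $n=1$, $m=2$, constant funnels and
$$S=\mathrm{Id},\qquad G=\begin{pmatrix}3/2&g\\0&3/2\end{pmatrix},\qquad 0\le g<3 .$$
The matrix $G$ is positive definite, so the delay-free controller works. We have $\operatorname{spr}(E)=1/2$ and
$$\det\Delta(s)=\Big(1+\tfrac12e^{-s\tau}-\alpha\,\frac{1-e^{-s\tau}}{s+\alpha}\Big)^2 .$$
For $\operatorname{Re}s\ge0$, the last term in the bracket has modulus at most $\alpha\tau$. Thus for $0<\alpha\tau<1/2$ the loop is minimum phase, whatever $g$ is.

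Proposition 1(iii) gives $\varrho=(1+g)/2$. By Theorem 3, on this range of delays all signals are bounded if $g<1$, whereas for $g>1$ a bounded disturbance makes the input unbounded. The norm condition $\|E\|<1$ would put the threshold at $g=3/4$. The feedback (10) with $|z|_*^2=z_1^2+36z_2^2$ restores boundedness for all $g<3$.

*The mass on a car.* The example of [1] has $n=2$, $\alpha=1$, $S=G=1/9$, and transfer function
$$\frac{s^2+2s+4}{s^2(9s^2+10s+20)}.$$
Here $\varrho=0$, and the zeros of $\Delta$ in the closed right half-plane are those of
$$9s^4+10s^3+20s^2+(26s^3+61s^2+90s+36)e^{-s\tau}.$$
For $\tau=0$ this is a Hurwitz polynomial. A zero $i\omega$ requires $X=\omega^2$ to satisfy
$$9X^4-104X^3+151X^2-412X-144=0 .$$
The only positive root is $X\approx10.378$, and the first corresponding delay is $\tau^*\approx0.37$. The quartic has positive slope at this root, so by [14] every crossing goes from left to right as $\tau$ increases.

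By Theorem 3, the controller works for all data if $\tau_s+\tau_u<\tau^*$, and fails for some constant disturbance if $\tau_s+\tau_u>\tau^*$. In comparison, the constants of [1] satisfy $\tilde c\ge2$ and $C_\tau\ge2.61\,\tau$ in this example, so Assumption 3 of [1] forces $\tau<0.096$. The simulations there with total delays $0.1$ and $0.2$ are covered by Theorem 3.

## VI. Conclusion

For the class in Assumption 1, the controller of [1] has a finite peak gain at small constant delays exactly when $\varrho<1$. With a suitable $S$, this admits every compact set of positive definite input matrices. It is nevertheless a stronger requirement than the minimum phase property suggests, and a funnel adapted to the mismatch removes the difference.

If $\varrho=1$, or if $\varrho>1$ and all matrices in $\mathcal E$ are singular, we have in general shown only that no linear input bound exists. We leave open whether a single bounded disturbance then makes the input unbounded.

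## Appendix A – Proof of Proposition 1

We first show that every chain with $p\ge2$ satisfies
$$
\prod_{k=1}^pK_k\le\frac{2\|S\|}{s^*}\,\varrho^p.\tag{11}
$$
Let $E_k$ attain the maximum in $K_k$, and assume the product is nonzero. Let $\nu\in\mathbb S$ bisect the smaller angle between the lines spanned by $E_p\nu_{p-1}$ and $E_1^\top\nu_1$. Then
$$|\nu^\top E_p\nu_{p-1}|\,|\nu_1^\top E_1\nu|\ge\tfrac12\|E_p\nu_{p-1}\|\,\|E_1^\top\nu_1\|.$$
Replacing both $\nu_0$ and $\nu_p$ by $\nu$ therefore gives a cycle whose product is at least $s^*/(2\|S\|)$ times the original one. This proves (11).

(i) We have $\gamma_p=\sum_{j=0}^p\sigma(\nu_j)^{-1}\prod_{k=j+1}^pK_k$. So (11) gives $\Gamma<\infty$ when $\varrho<1$. Conversely, if $\Gamma<\infty$, then
$$K_k=\frac{\gamma_k-1/\sigma(\nu_k)}{\gamma_{k-1}}\le\Big(1-\frac1{\|S\|\Gamma}\Big)\frac{\gamma_k}{\gamma_{k-1}}.$$
Multiplying along many repetitions of a cycle yields $\varrho\le1-1/(\|S\|\Gamma)$. The bound on $\Gamma$ follows from $K\le\Theta/s^*$.

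(ii) The upper bound is immediate. For the lower bound, fix $E_1,\dots,E_p\in\mathcal E$ and $\nu_0$ with $S^{-1}E_p\cdots S^{-1}E_1\nu_0\neq0$. Let $\nu_k$ be the direction of $S^{-1}E_k\nu_{k-1}$. Then $K_k\ge\|S^{-1}E_k\nu_{k-1}\|$, so (11) bounds $\|S^{-1}E_p\cdots S^{-1}E_1\nu_0\|$.

(iii) Let $\zeta_k$ be the direction of $H^{1/2}\nu_k$. The product along a cycle equals $\prod_k|\zeta_k^\top M\zeta_{k-1}|$. Its $p$th root is at most
$$\frac1p\sum_{k=1}^p|\zeta_k^\top M\zeta_{k-1}|=Z^\top(Q\otimes M)Z,$$
where $Z=p^{-1/2}(\zeta_1,\dots,\zeta_p)$ and $Q$ is a signed cyclic permutation matrix. Diagonalizing $Q$ unitarily shows that $w(Q\otimes M)=w(M)$. Hence $\varrho\le w(M)$.

Write $M=M_s+M_a$, with $M_s$ symmetric and $M_a$ skew. Cycles of length one give $\varrho\ge\|M_s\|$, which proves the statement on real maximizers. If $M_a\ne0$, take an invariant plane of $M_a$ on which it attains its norm. Choose an orthonormal basis $\zeta_1,\zeta_2$ of this plane with $\zeta_2^\top M_s\zeta_1=0$. This cycle of length two gives $\varrho\ge\|M_a\|$. Finally, $w(M)^2\le\|M_s\|^2+\|M_a\|^2\le2\varrho^2$. ∎

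## Appendix B – Proof of Theorem 1

Phases 1 and 2 follow [1] and estimate the inner stages and the correction. Phase 3 contains the new estimate for (4), and Phase 4 closes the loop. By the standard theory of retarded equations [9], solutions exist and extend to a maximal interval $[0,\omega)$. If $\omega<\infty$, the solution leaves every compact subset of the domain of (3).

*Phase 1.* For $j<n$,
$$
\psi_{i,j}\dot z_{i,j}=a_{i,j}+\big(f_{i,j}+\psi_{i,j+1}z_{i,j+1}-\dot a_{i,j-1}-\dot\psi_{i,j}z_{i,j}\big).\tag{12}
$$
Suppose $\dot a_{j-1}$ is bounded, as is the case for $j=1$. Then the bracket is bounded by some $c$, and $|z_{i,j}|$ decreases whenever $|a_{i,j}|>c$. Hence $|a_{i,j}|\le\max\{c,|a_{i,j}(0)|\}$. It follows that $\dot z_j$ and $\dot a_j$ are bounded.

By induction, $a_j$ and $\dot a_j$ are bounded for all $j<n$, and so is
$$\xi:=x+J .$$
The only property of $z_n$ used here is its boundedness. In particular, these bounds do not depend on $D$.

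*Phase 2.* Let $U(t)=\sup_{[0,t]}\|u\|$. We claim that
$$
\|J(t)\|\le c_J+\kappa_\tau U(t),\tag{13}
$$
where $c_J$ accounts for $J(0)$ and the input history. By linearity of (2), we may take these to be zero. Then
$$J(t)=\int_0^t\phi(t-s)\otimes S\big(u(s)-u(s-\tau(s))\big)\,ds .$$
Multiply the delayed term by $1=(1-\dot\tau)+\dot\tau$. In the first part substitute $r=s-\tau(s)$, whose inverse satisfies $0\le s(r)-r\le\bar\tau$. This gives
$$
\|J(t)\|\le\|S\|U(t)\Big(\int_0^t\|\phi(t-r)-\phi(t-s(r))\|\,dr+\int_0^t\|\phi(t-s)\|\,|\dot\tau(s)|\,ds\Big).
$$
The first integral is at most $\bar\tau\operatorname{Var}\phi$. Since $|\dot\tau|\le2\bar\tau'-\dot\tau$, integration by parts bounds the second by $2\bar\tau'\|\phi\|_{L^1}+\bar\tau\operatorname{Var}\phi$. This proves (13).

*Phase 3.* We use a Razumikhin argument [9] with a direction-dependent weight.

**Lemma 1.** Let $\Gamma<\infty$. There is $c_0$, depending only on $S,\mathcal G,k_n$, with the following property. If (4) holds on $[0,T]$ with $u=-N(z_n)$ and $\|v\|\le W$, then
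$$U(T)\le\Gamma\max\{W+c_0,\ \|S\|U_0\},\qquad U_0=\sup_{[-\bar\tau,0]}\|u\|.$$

*Proof.* Let $\Lambda(\nu)$ be the supremum of $\gamma_p$ over chains ending at $\nu$. Then $1/\|S\|\le\Lambda\le\Gamma$ and
$$
\Lambda(\nu)=\frac1{\sigma(\nu)}+\sup_{\nu'\in\mathbb S}K(\nu,\nu')\Lambda(\nu').\tag{14}
$$
The kernel $K$ is even and Lipschitz in $\nu$, uniformly in $\nu'$. So $\Lambda$ is even and Lipschitz.

Put $V=\|u\|/\Lambda(\hat u)$, with $V=0$ where $u=0$. Fix $\bar V>\max\{W+c_0,\|S\|U_0\}$, and suppose that $V$ first reaches $\bar V$ at $t_1\in(0,T]$. Write $r=\|z_n\|$ and $\nu=\hat z_n$. By (4) and (14), almost everywhere just before $t_1$,
$$\psi\dot r\le-\sigma(\nu)\Lambda(\nu)V+\big(\sigma(\nu)\Lambda(\nu)-1\big)\bar V+W .$$
The right side tends to $W-\bar V<-c_0$ as $t\uparrow t_1$. On a left neighborhood of $t_1$ we therefore have $\psi\dot r\le-c_0$, and also
$$\frac{\lambda'(r)}{\lambda(r)}\ge\frac{2r}{1-r^2}\ge\frac{2\lambda(r)}{k_n}\ge\frac{\bar V}{k_n\|S\|}.$$

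If $c_0\ge k_n\|S\|$, then $\lambda(r)>k_n$ near $t_1$, so $r>1/2$. Consequently
$$\psi\|\dot\nu\|\le2\psi\|\dot z_n\|\le2\big((\|S\|+\Theta)\Gamma+1\big)\bar V.$$
Thus $\psi\,|\frac d{dt}\log\Lambda(\nu)|\le c_1\bar V$, where $c_1$ depends only on $S$ and $\mathcal G$. Choosing $c_0=k_n\|S\|(c_1+1)$ gives
$$\psi\frac d{dt}\log V\le\bar V\Big(c_1-\frac{c_0}{k_n\|S\|}\Big)<0$$
just before $t_1$. This contradicts the choice of $t_1$. The lemma follows from $\|u\|\le\Gamma V$. ∎

*Phase 4.* By Phase 1, Assumption 1, (5) and (13), we have $\|v\|\le D+c+CU(T)$ on $[0,T]$ for every $T<\omega$. After enlarging $c$, Lemma 1 gives
$$U(T)\le\Gamma\big(D+c+CU(T)\big),$$
which is (7). Hence $J$, $x$ and $\eta$ are bounded, and each $z_j$ stays in a compact subset of its domain. So $\omega=\infty$, and (i)–(iii) follow. Assertion (iv) is (13) with $c_J=0$. ∎

## Appendix C – Proof of Theorem 2

We construct $z_n$ and read off the disturbance that produces it. Phase 1 justifies this, and Phase 2 describes the construction on one delay interval. Phase 3 proves (i). Phases 4 and 5 prove (ii).

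*Phase 1.* Let $z$ be a continuous, piecewise $C^1$ curve in the open unit ball with $z(0)=0$, and let $E(t)\in\mathcal E$ be given. Set $u=-N(z)$, with zero history, and define $v$ by (4). Solve (2) and (12) with $f_j=0$, $z_n=z$ and zero initial values. By Phase 1 of Appendix B, the solution of (12) exists as long as $z$ does, and $a_j,\dot a_j$ are bounded independently of $z$.

Put $x_j=\Psi_jz_j+a_{j-1}-I^{(j-1)}$, and define $d=f_n$ by (5). This is the closed-loop solution of (8) for this $d$. Since $\phi$ decays exponentially,
$$
\|x\|_\infty+\|J\|_\infty+\|d-v\|_\infty\le c\Big(1+\sup_k\int_{k\tau}^{(k+1)\tau}\|u\|\,dt\Big).\tag{15}
$$
It therefore suffices to construct solutions of (4). Dividing $u$, $v$ and $k_n$ by the constant $\psi$, we may take $\psi=1$ there.

*Phase 2.* Fix $\ell>0$ and $0<\varepsilon<1-\delta$. Define
$$P(\zeta)=\big(\lambda(\|\zeta\|)-\lambda(1-\varepsilon)\big)_+\hat\zeta .$$
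Then $\|P\|\le\|N\|$ and $\|N-P\|\le k_n/\varepsilon$. Also, $P(\zeta)=0$ exactly when $\|\zeta\|\le1-\varepsilon$.

Let $\nu_k\in\mathbb S$, $E_k\in\mathcal E$ and $F_k\ge0$ be given for $k\ge0$. On $[0,\tau]$, let $z$ move linearly from $0$ to $(1-\varepsilon)\nu_0$. On each later delay interval put $z((k+1)\tau+t)=\zeta_k(t)$ and $E=E_k$. We call $\zeta_k:[0,\tau]\to\mathbb R^m$ the $k$th *pass*. Write
$$P_k=P(\zeta_k),\qquad \mu_k(t)=\int_0^t\|P_k\|,\qquad T_k=\sup\big(\{0\}\cup\{t:P_k(t)\ne0\}\big),$$
with $P_{-1}=0$. We call $\mu_k$ the *mass* of the pass. Each pass starts at $(1-\varepsilon)\nu_k$ and has three stages.

1. On $[0,\max\{\ell,T_{k-1}\}]$ it solves $\dot\zeta_k=-SP_k+E_kP_{k-1}+\pi_k$, where $\pi_k=F_k\nu_k\mathbf 1_{[0,\ell]}$.
2. Then, while $\|\zeta_k\|>1-\varepsilon$, it solves $\dot\zeta_k=-SP_k-\hat\zeta_k$. This takes time at most $\varepsilon$.
3. It then moves linearly to $(1-\varepsilon)\nu_{k+1}$, arriving at time $\tau$. During this stage $P_k=0$.

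In stage 1 the forcing is bounded, so the barrier keeps $\zeta_k$ in the open ball. We have
$$
T_k\le\max\{\ell,T_{k-1}\}+\varepsilon.\tag{16}
$$
Provided stage 2 ends before $\tau/2$, the function $v$ defined by (4) satisfies
$$
\|v\|\le F_k+c/\varepsilon\quad\text{during pass }k.\tag{17}
$$

Where $P_{k-1}\ne0$, put $g_k=\hat\zeta_k^\top E_k\hat\zeta_{k-1}$. In stage 1,
$$
\tfrac d{dt}\|\zeta_k\|=-\sigma(\hat\zeta_k)\|P_k\|+g_k\|P_{k-1}\|+\hat\zeta_k^\top\pi_k .\tag{18}
$$
For every $t\in[0,\tau]$ it follows that
$$
\int_0^tg_k\,d\mu_{k-1}+\int_0^t\hat\zeta_k^\top\pi_k-\varepsilon
\;\le\;\int_0^t\sigma(\hat\zeta_k)\,d\mu_k
\;\le\;\int_0^t(g_k)_+\,d\mu_{k-1}+\int_0^t\|\pi_k\|.\tag{19}
$$
For the upper bound, integrate the derivative of $(\|\zeta_k\|-1+\varepsilon)_+$. For the lower bound, integrate (18) and use $\|\zeta_k\|<1$. After stage 1 the left side is constant, while the middle term is nondecreasing.

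The upper bound and the differential equations give, in stages 1 and 2,
$$
\|\zeta_k-\nu_k\|+\|\hat\zeta_k-\nu_k\|\le c\big(\varepsilon+\mu_{k-1}(\tau)+F_k\ell\big).\tag{20}
$$
The right side will always be small, so $\zeta_k\ne0$ in these stages.

*Phase 3.* Fix a chain $\nu_0,\dots,\nu_p$. Choose maximizing matrices $E_k$, and change the signs of the $\nu_k$ successively so that $\nu_k^\top E_k\nu_{k-1}=K_k\sigma(\nu_k)$. Take
$$F_k=F,\qquad\varepsilon=F^{-1/2},\qquad\ell=F^{-5/4},\qquad F\to\infty .$$
Then $F\ell\to0$ and $\varepsilon=o(F\ell)$. By (16), stage 2 of each of these passes ends before $\tau/2$.

Induction with (19) and (20) gives $\mu_k(\tau)=O(F\ell)$, and $\hat\zeta_k=\nu_k+o(1)$ in stages 1 and 2. The lower bound in (19) then yields
$$\mu_k(\ell)\ge K_k\mu_{k-1}(\ell)+F\ell/\sigma(\nu_k)-o(F\ell).$$
Hence $\mu_p(\ell)\ge(\gamma_p-o(1))F\ell$, and $\|u\|$ reaches $(\gamma_p-o(1))F$.

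By (15) and (17), $\|d\|\le F+O(\sqrt F)$ up to the end of pass $p$. Set $d=0$ afterwards. Taking the supremum over chains proves (i).

*Phase 4.* Amplification alone does not prove (ii). The masses would grow, and (16) would allow the pulses to spread over the whole delay interval. We therefore insert two passes that cut off the end of the pulse.

Fix a cycle with product $\Pi>1$, a vector $\mathbf a$ of this cycle, and an invertible $E\in\mathcal E$. We need $\mathbf b,\mathbf c\in\mathbb S$ such that, with
$$K_0=\frac{\mathbf b^\top E\mathbf a}{\sigma(\mathbf b)},\qquad\mathbf q=E\mathbf a-K_0S\mathbf b,$$
we have
$$
K_0>0,\qquad\mathbf c^\top E\mathbf b=0,\qquad\beta:=-\mathbf c^\top E\mathbf q-K_0\|E\mathbf b\|^2>0.\tag{21}
$$
Let $-\mathbf c$ be the direction of the component of $E\mathbf q$ orthogonal to $E\mathbf b$. Since $m\ge2$, we can first take $\mathbf b\perp E\mathbf a$. Then $K_0=0$, and $E\mathbf q$ and $E\mathbf b$ are linearly independent, so $\beta>0$. Tilting $\mathbf b$ slightly towards $E\mathbf a$ gives (21).

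Let $\theta>0$ be small, and put
$$\varepsilon=\theta^3,\qquad\ell=\tau/8,\qquad R=3\Pi+1,\qquad F_k=0\quad(k\ge1).$$
Call pass $k$ *admissible* if
$$2\theta\le\mu_k(\ell)\le\mu_k(\tau)\le R\theta,\qquad T_k\le\tau/4,$$
and, for one choice of sign, $\|\hat\zeta_k\mp\mathbf a\|\le\sqrt\theta$ wherever $P_k\ne0$. By (16), (19) and (20), pass $0$ is admissible if $\nu_0=\mathbf a$ and $F_0\ell=3\theta\sigma(\mathbf a)$.

**Lemma 2.** For sufficiently small $\theta$, every admissible pass, with mass $\mu$, can be followed by finitely many passes, the last of which is admissible and has a mass $\mu^+$ satisfying
$$
\mu(t)\ge\theta\quad\Longrightarrow\quad\mu^+(t)\ge2\theta.\tag{22}
$$
All these passes have mass $O(\theta)$, and their second stages end before $\tau/2$.

*Proof.* The construction commutes with $\zeta\mapsto-\zeta$, so we may assume that the given pass has direction $+\mathbf a$. All $O$- and $o$-terms refer to $\theta\to0$ and are uniform over admissible passes. For $0<r\le2$, let $t_r\le\ell$ be the first time at which $\mu=r\theta$.

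*Step 1.* The next pass, labelled $b$, has direction $\mathbf b$ and matrix $E$. By (20), $g_b=\mathbf b^\top E\mathbf a+O(\sqrt\theta)>0$. From (19) and integration of the differential equations, in stages 1 and 2,
$$
\mu_b=K_0\mu+O(\theta^{3/2}),\qquad\zeta_b=\mathbf b+\mu\,\mathbf q+O(\theta^{3/2}).\tag{23}
$$
Moreover, $T_b\le\tau/4+\varepsilon$.

*Step 2.* The following pass, labelled $c$, has matrix $E$ and the direction of $\mathbf c+\beta\theta E\mathbf b/\|E\mathbf b\|^2$. By (20) and (21), $g_c=O(\theta)$. So (19) gives $\mu_c(\tau)=O(\theta^2)$. Integration yields
$$\zeta_c=\mathbf c+\Big(\frac{\beta\theta}{\|E\mathbf b\|^2}+K_0\mu\Big)E\mathbf b+O(\theta^{3/2}).$$
Combining this with (21) and (23), wherever $P_b\ne0$ we obtain
$$
g_c=\beta(\theta-\mu)+O(\theta^{3/2})=\beta\big(\theta-\mu_b/K_0\big)+O(\theta^{3/2}).\tag{24}
$$
Thus $\int_0^{t_1}g_c\,d\mu_b$ and $\int_0^\tau(g_c)_+\,d\mu_b$ both equal $\beta K_0\theta^2/2+O(\theta^{5/2})$. By (19),
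$$
\mu_c(t)=\kappa_0\theta^2(1+o(1))\quad\text{for all }t\ge t_1,\qquad\kappa_0=\frac{\beta K_0}{2\sigma(\mathbf c)}.\tag{25}
$$

For $t\ge t_{3/2}$, (24) gives $g_c\le-\beta\theta/3$ wherever $P_b\ne0$. Between $t_{3/2}$ and $t_2$, the mass $\mu_b$ increases by $K_0\theta/2+O(\theta^{3/2})$. Hence, by (18),
$$\|\zeta_c(t_2)\|\le1-\beta K_0\theta^2/7<1-\varepsilon,$$
and $\|\zeta_c\|$ does not increase during the rest of stage 1. Therefore
$$T_c\le\ell.\tag{26}$$

*Step 3.* Choose $\mathbf c'\in\mathbb S$ with $\mathbf c'^\top E\mathbf c\ne0$ and $\mathbf a^\top E\mathbf c'\ne0$. Continue with the directions $\mathbf c'$ and $\mathbf a$, and then go $j$ times around the fixed cycle. Choose matrices and signs as in Phase 3, treating $\mathbf c$ as the direction of pass $c$.

The factors $K_k$ of these passes take finitely many positive values. Their product is
$$B=K(\mathbf a,\mathbf c')K(\mathbf c',\mathbf c)\,\Pi^j .$$
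Choose $j$ so that $3\le B\kappa_0\theta\le3\Pi$. There are then $O(\log(1/\theta))$ passes, and every product of consecutive factors is $O(1/\theta)$.

We show inductively that in each of these passes $\|\hat\zeta_k-\nu_k\|\le\sqrt\theta$ during stages 1 and 2. For the first one this follows from (20) and (25). As long as it holds, (19) gives
$$\mu_k(t)=K_k\big(1+O(\sqrt\theta)\big)\mu_{k-1}(t)+O(\theta^3).$$
Let $B_k$ be the product of the factors up to pass $k$. Iterating, we obtain uniformly in $k$ and $t$ that
$$
\mu_k(t)=B_k(1+o(1))\mu_c(t)+O\big(\theta^2\log(1/\theta)\big).\tag{27}
$$
In particular, $\mu_k(\tau)=O(\theta)$. By (20), the deviation in the next pass is $O(\theta)\le\sqrt\theta$, which completes the induction.

The last pass has direction $\pm\mathbf a$. By (25) and (27), its mass lies in $[2\theta,R\theta]$ for all $t\ge t_1$. This gives (22). By (16) and (26), stage 2 of every pass in Step 3 ends by time $\ell+O(\theta^3\log(1/\theta))\le\tau/4$. So the last pass is admissible. ∎

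*Phase 5.* Fix $\theta$ as in Lemma 2 and apply the lemma repeatedly. This defines $z$ on $[0,\infty)$. By (17), $v$ is bounded. The integral of $\|u\|$ over each delay interval is at most $O(\theta)+\tau k_n/\varepsilon$. So $x$, $J$ and $d$ are bounded, by (15).

Let $t_1^j<t_2^j$ be the first times at which the mass of the $j$th admissible pass reaches $\theta$ and $2\theta$. By (22), $t_2^{j+1}\le t_1^j$. The intervals $[t_1^j,t_2^j]\subset[0,\ell]$ therefore do not overlap, and their lengths tend to zero. In the corresponding pass, the integral of $\|u\|$ over such an interval is at least $\theta$. Hence $u$ is unbounded. ∎

## Appendix D – Proofs of Theorems 3 and 4

*Proof of Theorem 3.* (i) Write $\approx$ for equality up to a function bounded on $[0,\omega)$. In convolutions, extend $u$ by zero to negative times. Phase 1 of Appendix B shows that $\xi=x+J$ is bounded. Hence
$$J\approx\phi*S\big(u-u(\cdot-\tau)\big),\qquad x\approx-J,\qquad\eta\approx-e^{A_4\cdot}A_3*J .$$
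Insert these into
$$\dot\xi_n=Su-Eu(\cdot-\tau)+A_1x+A_2\eta+d-\sum_{j=0}^{n-1}\binom nj\alpha^{n-j}I^{(j)}.$$
We obtain $\dot\xi_n\approx\mathfrak m*u$, where the matrix measure $\mathfrak m$ has Laplace transform $\Delta$. It consists of an $L^1$ density, an atom $S$ at $0$ and an atom $-E$ at $\tau$.

Since $\operatorname{spr}(S^{-1}E)\le\varrho<1$, the Neumann series inverts the atomic part among finite measures on $[0,\infty)$. The Paley–Wiener theorem [13, Ch. 2, Thm. 4.1] states that a kernel $l\in L^1$ has an $L^1$ resolvent if $\det(\mathrm{Id}+\mathcal Ll(s))\ne0$ for $\operatorname{Re}s\ge0$, where $\mathcal L$ is the Laplace transform. After factoring out the atomic part, it shows that $\mathfrak m^{-1}$ is a finite measure.

Thus $u\approx\mathfrak m^{-1}*\dot\xi_n$. The function $\phi*\dot\xi_n$ is bounded, because $\xi_n$ is bounded and $\phi$ has bounded variation. The components of $\phi$ are scalar and commute with the other convolutions, so $J$ is bounded. Then $x$, $\eta$ and $v$ are bounded, and Lemma 1 bounds $u$. As before, $\omega=\infty$.

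(ii) Let $p^*\Delta(s_0)=0$, with $p\ne0$ and $\operatorname{Re}s_0>0$. Suppose $u$ is bounded for a constant $d$. Then the solution is global and bounded, and
$$\mathcal A(s)\,\mathcal L\xi_1(s)=\Delta(s)\,\mathcal Lu(s)+d/s\qquad(\operatorname{Re}s>0).$$
Hence
$$|p^*d|\le\frac{|s_0|}{\operatorname{Re}s_0}\,\|p^*\mathcal A(s_0)\|\,\|\xi_1\|_\infty .$$
The right side is bounded independently of $d$, because $\xi_1=y+I$ lies in the funnel. The inequality therefore fails for a suitable large $d$.

If $\operatorname{spr}(S^{-1}E)>1$, then $\det(S-Ee^{-s\tau})$ has a zero with positive real part. As the integer $j$ tends to infinity, $\Delta(s+2\pi ij/\tau)\to S-Ee^{-s\tau}$ locally uniformly. Hurwitz's theorem gives such a zero of $\det\Delta$.

(iii) If $m=1$, then $\varrho=|E|/S$ and (ii) applies. If $m\ge2$, take the solution from Theorem 2(ii). Its state $x$ is bounded, and so is the $\eta$ that it generates. Subtracting $A_1x+A_2\eta$ from its disturbance gives a bounded disturbance for (9) with the same $x$ and $u$. ∎

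*Proof of Theorem 4.* Under (10) we have $|Su|_*=\lambda(|z_n|_*)$. Apply to (4) a norming functional of $z_n(t)$. Almost everywhere on $\{z_n\ne0\}$, this gives
$$\psi\frac d{dt}|z_n|_*\le-|Su(t)|_*+q\,|Su(t-\tau(t))|_*+|v(t)|_* .$$
The first-crossing argument of Lemma 1 then yields
$$\sup_{[0,T]}|Su|_*\le\max\Big\{\sup_{[-\bar\tau,0]}|Su|_*,\ \frac1{1-q}\operatorname*{ess\,sup}_{[0,T]}|v|_*\Big\}.$$
So $\|v\|\le W$ implies $U(T)\le\Gamma_*W+cU_0$. This replaces Lemma 1. The remaining parts of the proofs of Theorems 1 and 3(i) use only that $z_n$ is bounded and, for the latter, that $\operatorname{spr}(S^{-1}E)<1$. ∎
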